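# A First-Order Proof of Manski's Welfare Bounds for Empirical Success Rules

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper gives a short, self-contained proof of the bounds of Manski (1999) on expected welfare under the conditional and unconditional success rules. The bounds and assumptions are his: two treatments, outcomes in the unit interval, finitely many covariate values with known distribution, and independent experimental samples of fixed sizes. The original proof invokes Hoeffding's inequality, which in turn rests on an estimate of moment generating functions. I use neither. If the required bound on the probability of choosing the wrong treatment were violated, a small linear reweighting of the outcome distributions would make the violation worse. With finitely many outcome values a worst case exists, so there can be no violation. Rounding gives the general case. The same argument yields a somewhat tighter bound under the same assumptions.

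## 1. Introduction

This paper revisits the main finding of Manski (1999), who studied a planner choosing between two treatments with data from a randomized experiment. The conditional success (CS) rule compares average outcomes separately at each covariate value. The unconditional success (US) rule makes one comparison for the whole population. Assuming bounded outcomes, Manski obtained finite-sample bounds on the expected welfare of each rule. I ask: How little mathematics do these bounds require?

Their substance is a bound on the probability that the inferior treatment performs at least as well in the sample as the superior one. Manski takes this from Hoeffding (1963, Theorem 2), and later work relies on the same source (e.g., Manski, 2004; Manski and Tetenov, 2016). A complete proof along these lines must therefore include a proof of Hoeffding's theorem. The simplest that I know bounds the second derivative of a log moment generating function (Boucheron, Lugosi, and Massart, 2013, Lemma 2.2 and Theorem 2.8).

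I proceed differently. Divide the error probability by the bound claimed for it, and let Nature choose outcome distributions to maximize this ratio. One first derivative shows that the maximum cannot exceed one.

The ingredients have long histories. Reasoning from a least favorable state is in the tradition of Wald (1950). Hoeffding (1956) studied tail probabilities by perturbing extremal distributions, and Moucer, Taylor, and Bach (2024) treat concentration inequalities as optimization problems over product distributions. Those studies hold the mean fixed, whereas my argument depends on letting it move. My reweighting is the first-order part of the exponential tilting used by Cramér (1938). The derivative is computed by the usual score identity, which also underlies the Margulis–Russo formula (see Cerf, 2024, Section 5). The inequality proved is Hoeffding's. What I contribute is the way these ingredients are combined, which I have not seen elsewhere.

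Section 2 describes the planner's problem. Section 3 proves the bound on the error probability, states the welfare bounds, and gives two variations. Section 4 compares the argument with earlier ones. An Appendix makes the substitutions that turn the error bound into the welfare bounds.

## 2. The Treatment-Choice Problem

The setting and notation are those of Manski (1999). Section 2.1 describes the experiment and Section 2.2 the rules.

### 2.1. The Population and the Experiment

The treatments are $t=0,1$. Covariates lie in a finite set $X$ and have known probabilities $P(x)>0$. The outcome under treatment $t$ is $y(t)\in[0,1]$.

For each $(x,t)$, the experiment yields a fixed number $N_{xt}\ge1$ of draws from the distribution of $y(t)$ given $x$. All draws are independent, and $Q$ denotes sampling probability. Let $\bar y_{xt}$ be the average outcome in cell $(x,t)$, and let $\bar y_t=\sum_x P(x)\bar y_{xt}$.

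### 2.2. The Rules and Their Expected Welfare

The CS rule gives treatment 1 to persons with covariates $x$ if $\bar y_{x1}\ge\bar y_{x0}$, and treatment 0 otherwise. The US rule gives treatment 1 to everyone if $\bar y_1\ge\bar y_0$, and treatment 0 otherwise. Expected welfare is the population mean outcome averaged over samples:

$$W(P,Q,\mathrm{CS})=\sum_{x}P(x)\Big\{E[y(1)\mid x]\,Q(\bar y_{x1}\ge\bar y_{x0})+E[y(0)\mid x]\,Q(\bar y_{x1}<\bar y_{x0})\Big\},\tag{1}$$

$$W(P,Q,\mathrm{US})=E[y(1)]\,Q(\bar y_1\ge\bar y_0)+E[y(0)]\,Q(\bar y_1<\bar y_0).\tag{2}$$

Each decision thus turns on the sign of a weighted sum of independent outcomes, with weights that add to zero.

## 3. Bounds on Expected Welfare from a First-Order Condition

Section 3.1 bounds the probability that such a sum has the wrong sign. Section 3.2 gives the consequence for welfare. Section 3.3 contains variations that the main proof does not need.

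### 3.1. The Probability of Choosing the Inferior Treatment

**Lemma:** Let $y_1,\dots,y_n$ be independent random variables with values in $[0,1]$, and let $a_1,\dots,a_n$ be nonzero constants that add to zero. Let $D=\sum_j a_jy_j$, $d=E(D)$, and $V=\sum_j a_j^2$. If $d>0$, then

$$Q(D\le0)\le\exp(-2d^2/V).\tag{3}$$

**Proof:** Suppose first that outcomes lie in a fixed finite subset of $[0,1]$. A *state* specifies a distribution on this set for each of the independent $y_j$. Both $d$ and $q=Q(D\le 0)$ are polynomials in the probabilities that make up the state. Hence

$$F=q\exp(2d^2/V)$$

attains a maximum on the compact set of states with $d\ge0$. Assume that this maximum exceeds one, and take a maximizing state. There $q>0$ and $d>0$.

Let $\mu_j=E(y_j)$. These means are not all $1/2$, because $\sum_j a_j=0$ while $d>0$. Since $y_j^2\le y_j$,

$$\operatorname{Var}(D)\le\sum_j a_j^2\,\mu_j(1-\mu_j)<V/4.\tag{4}$$

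For each $j$ and $u$, multiply the probability that $y_j=u$ by $1+sa_j(\mu_j-u)$. These factors have mean one and are positive for $s$ near zero. So small $s$ gives another state, in which $D$ still has positive mean. The probability of each sample $(y_1,\dots,y_n)$ is multiplied by

$$\prod_j\,[1+sa_j(\mu_j-y_j)]=1+s(d-D)+O(s^2).$$

Writing primes for derivatives at $s=0$, we therefore have

$$q'=E\{(d-D)\,1[D\le0]\}\ge dq,\qquad d'=E\{(d-D)D\}=-\operatorname{Var}(D)>-V/4.\tag{5}$$

Hence

$$(\log F)'=q'/q+4dd'/V>d-d=0,\tag{6}$$

contradicting maximality. So $F\le1$, which is (3).

For general outcomes, round each $y_j$ to a multiple of $1/k$, downward if $a_j>0$ and upward if $a_j<0$. The resulting sum $D_k$ satisfies $D_k\le D$ and $E(D_k)\to d>0$. For large $k$, the finite case gives $Q(D\le0)\le Q(D_k\le0)\le\exp\{-2[E(D_k)]^2/V\}$. Let $k\to\infty$.

Q.E.D.

The two parts of (5) show where the exponent comes from. Nature can raise the log error probability at rate at least $d$ while narrowing the gap between the treatments at rate less than $V/4$. Each unit of gap that she gives up thus gains her at least $4d/V$, which is the derivative of $2d^2/V$.

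### 3.2. The Bounds for the CS and US Rules

The Lemma yields Manski's result in full. The Appendix identifies the weights for each rule.

**Proposition (Manski, 1999):** Maintain the assumptions of Section 2. Let $M_x=\max_t E[y(t)\mid x]$ and $\delta_x=\big|E[y(1)\mid x]-E[y(0)\mid x]\big|$. Let $M=\max_t E[y(t)]$ and $\delta=\big|E[y(1)]-E[y(0)]\big|$. Then

$$\sum_xP(x)M_x-\sum_xP(x)\,\delta_x\exp\left[\frac{-2\delta_x^2}{N_{x1}^{-1}+N_{x0}^{-1}}\right]\le W(P,Q,\mathrm{CS})\le\sum_xP(x)M_x,\tag{7}$$

$$M-\delta\exp\left[\frac{-2\delta^2}{\sum_xP(x)^2\,(N_{x1}^{-1}+N_{x0}^{-1})}\right]\le W(P,Q,\mathrm{US})\le M.\tag{8}$$

His Corollary follows as before: the CS rule is superior to the US rule whenever the left side of (7) exceeds $M$.

### 3.3. Variations on the Argument

*Hoeffding's Theorem in General:* The proof uses $\sum_j a_j=0$ only to make (4) strict. For arbitrary nonzero weights, and with any constant added to $D$, we still have $\operatorname{Var}(D)<U/4$ for every $U>V$. Running the proof with $U$ in place of $V$ and letting $U$ decrease to $V$ gives (3) again.

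Now let $w_j\in[l_j,h_j]$ be independent, with $l_j<h_j$, and let $v>0$. Take $a_j=h_j-l_j$, $y_j=(h_j-w_j)/a_j$, and $D=v-\sum_j(w_j-Ew_j)$. Then (3) reads

$$Q\Big[\sum_j(w_j-Ew_j)\ge v\Big]\le\exp\Big[-2v^2\Big/\sum_j(h_j-l_j)^2\Big].$$

This is Theorem 2 of Hoeffding (1963), obtained here as a by-product.

*A Tighter Bound:* Return to the assumptions of the Lemma, under which $d=\sum_ja_j(\mu_j-\tfrac12)$. The Cauchy–Schwarz inequality sharpens (4) to

$$\operatorname{Var}(D)\le V/4-\sum_ja_j^2(\mu_j-\tfrac12)^2\le V/4-d^2/n.$$

Fix $K>nV/4$. In every state, $0\le n\operatorname{Var}(D)<K-d^2$. Repeat the proof with the continuous function $F=q\,(1-d^2/K)^{-n/2}$. In place of (6) we get

$$(\log F)'=\frac{q'}{q}-\frac{nd\operatorname{Var}(D)}{K-d^2}>d-d=0.$$

So $F\le1$ for finitely many outcome values, and rounding extends this to all outcomes. Letting $K$ decrease to $nV/4$ gives

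$$Q(D\le0)\le\big[1-4d^2/(nV)\big]^{n/2}.\tag{9}$$

This is strictly smaller than the bound in (3), because $1-u<e^{-u}$ for $u>0$. It may replace each exponential in (7) and (8), with $n$ the number of subjects entering the comparison and with $d$ and $V$ as in the Appendix.

Manski asked whether Hoeffding's Theorem 1 might be used to improve the Proposition. For the CS rule with $N_{x1}=N_{x0}=m$, bound (9) is $(1-\delta_x^2)^m$, which is what that theorem gives. Bound (9) also covers unequal samples and the US rule. Its merit is its closed form. I do not claim that it improves on optimized exponential-moment bounds, such as those of Loper and Regier (2025).

## 4. Comparing the Proof with Earlier Ones

The simplest earlier route to (3) that I know starts from

$$Q(D\le0)\le E\,e^{-\lambda D}=e^{-\lambda d}\prod_jE\,e^{\lambda a_j(\mu_j-y_j)}\le e^{-\lambda d+\lambda^2V/8},\qquad\lambda>0,$$

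and then minimizes over $\lambda$. The first step is Markov's inequality and the second factors a moment generating function. The third is Hoeffding's lemma, which needs its own proof. One differentiates a log moment generating function twice, recognizes the result as a variance under an exponentially tilted distribution, bounds that variance, and applies Taylor's theorem.

The proof in Section 3.1 keeps the variance bound, which is the source of the constant 2 in both arguments. It dispenses with Markov's inequality, the generating function and its factorization, the second-derivative and Taylor estimates, and the choice of $\lambda$. In their place it uses the existence of a maximum on a compact subset of Euclidean space and the linear term of a finite product. Rounding is an additional step, needed only when outcomes take infinitely many values. Both proofs are short on the page. The present one is simpler in that it works directly with the error probability, mean, and variance of the planner's own statistic, and needs no auxiliary inequality beyond (4).

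Other alternatives to the generating function are known. Mulzer (2018) surveys five proofs of the tail bound for identically distributed binary variables. Four yield a relative-entropy exponent, including an encoding argument related to the likelihood-ratio method of Chen (2013). To reach (3), one must still accommodate unequal weights and non-binary outcomes, and bound the relative entropy below by a quadratic. The information-theoretic method of Marton (1986) accommodates these cases, but it needs the chain rule for relative entropy and Pinsker's inequality. The stability argument of Steinke and Ullman (2017) and the combinatorial argument of Kuszmaul (2025) lose constant factors in the exponent, so they do not deliver (7) and (8).

## Appendix: Proof of the Proposition

*CS Bound:* Fix $x$ and let $W_x$ be the expression in braces in (1). If $\delta_x=0$, then $W_x=M_x$. Otherwise let $t$ be the treatment with the larger conditional mean, and let $D=\bar y_{xt}-\bar y_{x,1-t}$. This sum puts weight $1/N_{xt}$ on each outcome in cell $(x,t)$ and weight $-1/N_{x,1-t}$ on each outcome in cell $(x,1-t)$. The weights add to zero, $d=\delta_x$, and $V=N_{x1}^{-1}+N_{x0}^{-1}$. Choosing the inferior treatment costs $\delta_x$, and the rule does so only if $D\le0$. By the Lemma,

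$$0\le M_x-W_x\le\delta_x\,Q(D\le0)\le\delta_x\exp(-2\delta_x^2/V).$$

Multiplying by $P(x)$ and summing over $x$ gives (7).

*US Bound:* If $\delta=0$, then (2) equals $M$. Otherwise let $t$ be the treatment with the larger population mean, and let $D=\bar y_t-\bar y_{1-t}$. The weights are now $P(x)/N_{xt}$ and $-P(x)/N_{x,1-t}$, for $x\in X$. Summed over subjects they give zero, while $d=\delta$ and $V=\sum_xP(x)^2(N_{x1}^{-1}+N_{x0}^{-1})$. The same reasoning gives $0\le M-W(P,Q,\mathrm{US})\le\delta\exp(-2\delta^2/V)$, which is (8).

Q.E.D.
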